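# Asynchronous Zeroth-Order Distributed Optimization Is Dynamically Universal above a Critical Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous zeroth-order optimization, only the active agents perturb their decisions, so different agents follow different smoothed versions of the common cost. We ask whether the resulting mean dynamics still behaves like gradient descent on strongly convex costs, and find a sharp dichotomy. Up to a critical condition number, every trajectory converges. Above it, every smooth dynamical system occurs exactly on an attracting piece of a subspace, in blocks of proportional dimension. We give a formula for the critical number under a general activation law. When one of $N$ agents acts at a time, it is $(\sqrt N+1)/(\sqrt N-1)$, whatever the activation probabilities. In that model, a single nonsmooth strongly convex cost produces the prescribed dynamics for every smoothing parameter. As a consequence, asynchronous residual feedback can oscillate forever with probability arbitrarily close to one.

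## I. INTRODUCTION

Many multi-agent problems in learning and control have a shared cost that can be evaluated but not differentiated. Zeroth-order methods handle such costs by perturbing the decision and correlating the perturbation with the observed value. If all agents perturb together, the standard estimators, including residual feedback [3], have mean

$$\mu^{-1}\mathbb E[f(x+\mu u)u]=\nabla f_\mu(x),\qquad f_\mu(x)=\mathbb E f(x+\mu u),$$

where $u$ is standard Gaussian and $\mu$ is a smoothing parameter [2]. The method is then stochastic gradient descent on $f_\mu$. For strongly convex $f$, its mean dynamics converges at every condition number.

Shen, Zhang, Nivison, Bell and Zavlanos [1] remove the need to perturb together. In their method, one random agent perturbs its own block, and its estimate is unbiased for a partial gradient of its own *local smoothed function*. Each of these $N$ functions inherits the regularity of $f$. This raises a question that [1] does not ask: how are these functions related to one another, and what can the agents' joint motion be?

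In this paper, we answer this question, also allowing several agents to be active at once. We show that the local smoothed functions can be prescribed independently on a subspace, with an arbitrarily small loss in their curvature bounds (Lemma 4). We then attach an explicit number $\gamma>1$ to the activation law and prove the following.

- If the condition number is at most $(\gamma+1)/(\gamma-1)$, the mean dynamics converges (Theorem 1).
- For every larger condition number, it can reproduce any smooth vector field exactly, including fields with periodic or chaotic attractors (Theorem 2).
- In the model of [1], a nonsmooth strongly convex cost can do this for all $\mu$ at once, at a fixed size and speed (Theorem 3).

Earlier analyses of block and asynchronous zeroth-order methods [1], [4]–[7] bound the error of the estimator relative to $\nabla f$, and [8] interprets coordinate differences as an implicit smoothing of the cost. To our knowledge, they give neither the threshold nor the universality proved here. Known nonconvergence examples for block methods [9], [10] concern exact block minimization, along which the cost never increases. In our examples, the cost itself oscillates. The idea of placing arbitrary dynamics on an attracting invariant set goes back to Smale's work on competing species [11]; see [12] for a related result on learning in games. In those works the participants have different objectives, whereas here they share one strongly convex cost.

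Section II defines the model and the number $\gamma$. Section III proves the three theorems. Section IV gives examples and consequences for the random iterates, and Section V concludes.

## II. PROBLEM FORMULATION AND PRELIMINARIES

Consider $N\ge2$ agents that minimize $f(x)$, where $x=(x^1,\dots,x^N)\in\mathbb R^n$ and agent $i$ controls $x^i\in\mathbb R^{\bar n}$. Every cost in this paper is $O(1+R)$-Lipschitz on the ball of radius $R$. For $0<\sigma\le L$, let $\mathcal F(\sigma,L)$ be the class of $\sigma$-strongly convex functions with $L$-Lipschitz gradient, and put

$$\kappa=L/\sigma,\qquad c=(L+\sigma)/2,\qquad \rho=(L-\sigma)/2 .$$

Equivalently, $f\in\mathcal F(\sigma,L)$ when $f-\frac c2\|\cdot\|^2$ has a $\rho$-Lipschitz gradient.

**Definition 1 (Activation Model).** Let $\pi$ be a law on nonempty subsets of $\{1,\dots,N\}$ with $p_i:=\sum_{S\ni i}\pi_S>0$. Let $\Pi_S$ be the projection onto the blocks in $S$. At step $k$, draw $S_k\sim\pi$ and $u_k\sim\mathcal N(0,I_n)$, independently of each other and of the past. Each agent $i\in S_k$ receives $\varphi_k=f(x_k+\mu\Pi_{S_k}u_k)$ and sets

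$$x^i_{k+1}=x^i_k-\alpha_k\,\frac{\varphi_k-b_k^i}{\mu}\,u_k^i. \tag{1}$$

Here $b^i_k$ is the last value that agent $i$ received, initially $f(x_0)$. The other agents do not move.

When $\pi$ is supported on singletons, (1) is Algorithm 1 of [1], with a step size that may vary in time. General laws on active sets also appear in [7].

**Assumption 1.** Every agent belongs to some set $S\ne\{1,\dots,N\}$ with $\pi_S>0$.

That is, every agent sometimes acts while another is idle. We keep this assumption throughout.

Define the local smoothed functions $f_S(x)=\mathbb E f(x+\mu\Pi_Su)$. Since $b_k^i$ is determined by the past, the conditional mean of $x_{k+1}-x_k$ is $-\alpha_kV(x_k)$, where

$$V(x)=\sum_S\frac{\pi_S}{\mu}\,\mathbb E\big[f(x+\mu\Pi_Su)\,\Pi_Su\big]=\sum_S\pi_S\,\Pi_S\nabla f_S(x). \tag{2}$$

The partial gradient $\Pi_S\nabla f_S$ exists even if $f$ is nonsmooth. The field $V$ is locally Lipschitz and has linear growth, so the *mean dynamics*

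$$\dot x=-V(x) \tag{3}$$

has unique global solutions. Lemma 7 in the Appendix relates them to (1).

Let $P=\sum_S\pi_S\Pi_S$, which multiplies block $i$ by $p_i$. We write $W=P^{-1}V$, $p_{\min}=\min_ip_i$ and $\|x\|_*^2=\langle x,P^{-1}x\rangle$. Then $\|x\|^2\le\|x\|_*^2\le\|x\|^2/p_{\min}$. The same notation applies on $\mathbb R^N$, with blocks of dimension one. Define

$$\gamma=\max_{v\in\mathbb R^N,\ \|v\|=1}\ \sum_S\pi_S\Big(\sum_{i\in S}\frac{v_i^2}{p_i^2}\Big)^{1/2},\qquad \kappa_\pi=\frac{\gamma+1}{\gamma-1}. \tag{4}$$

**Lemma 1.** *We have $\gamma>1$ and, in every block dimension,*

$$\gamma=\max\Big\{\Big\|\sum_S\pi_SP^{-1}\Pi_Sw_S\Big\|:\ \|w_S\|\le1\text{ for all }S\Big\}.$$

*Proof.* Pair the sum with a unit vector $\xi$ and maximize over the $w_S$. The result is $\sum_S\pi_S\|\Pi_SP^{-1}\xi\|$, which is the expression in (4) with $v_i=\|\xi^i\|$. This proves the identity.

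Next, take $S$ with $\pi_S>0$, $i\in S$ and $j\notin S$. The choice $v_i=\varepsilon$, $v_j=\sqrt{1-\varepsilon^2}$ gives $\gamma\ge\sqrt{1-\varepsilon^2}+\varepsilon\pi_S/p_i$, which exceeds one for small $\varepsilon>0$. ∎

Our constructions use auxiliary variables, which the next lemma controls.

**Lemma 2.** *Let $f$ be $\sigma$-strongly convex and even in a subvector $a^i$ of $x^i$. Then the $a^i$-component of $V$ vanishes when $a^i=0$, and solutions of (3) satisfy $\|a^i(t)\|\le e^{-p_i\sigma t}\|a^i(0)\|$.*

*Proof.* Each $f_S$ inherits both properties. For $S\ni i$, the gradient $\nabla_{a^i}f_S$ is therefore odd in $a^i$. Strong monotonicity between $a^i$ and $-a^i$ gives $\langle a^i,\nabla_{a^i}f_S\rangle\ge\sigma\|a^i\|^2$. Sum with weights $\pi_S$. ∎

**Definition 2 (Containment).** Let $F:\mathbb R^m\to\mathbb R^m$ be $C^\infty$ with compact support, and let $\mathcal C=(-1,1)^m$. The mean dynamics *contains $F$ at speed $\eta>0$* if there are an injective linear map $E:\mathbb R^m\to\mathbb R^n$, an open set $\Omega\supset E\mathcal C$ and constants $C,\lambda_0>0$ such that:

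(a) $-V(Ez)=\eta EF(z)$ for all $z\in\mathcal C$;

(b) $\operatorname{dist}(x(t),E\mathbb R^m)\le Ce^{-\lambda_0t}\operatorname{dist}(x(0),E\mathbb R^m)$ as long as a solution stays in $\Omega$.

**Remark 1.** By (a), the orbits of $F$ in the cube are mapped to orbits of (3). By (b), its attractors remain attractors in all of $\mathbb R^n$ (Lemma 6 in the Appendix). They are therefore reached from open sets of initial decisions.

## III. ANALYSIS OF THE MEAN DYNAMICS

We first bound the distance of $W$ from a multiple of the identity and from the true gradient.

**Lemma 3.** *If $f\in\mathcal F(\sigma,L)$, then $x\mapsto W(x)-cx$ is $\gamma\rho$-Lipschitz, and $\|W(x)-\nabla f(x)\|\le\gamma\rho\mu\sqrt n$.*

*Proof.* Let $e=f-\frac c2\|\cdot\|^2$. Since $\sum_S\pi_SP^{-1}\Pi_S=I$,

$$W(x)-cx=\sum_S\pi_SP^{-1}\Pi_S\nabla e_S(x).$$

Each $\nabla e_S$ is $\rho$-Lipschitz and lies within $\rho\mu\sqrt n$ of $\nabla e$. Both claims follow from Lemma 1. ∎

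Convergence now follows from a monotonicity argument of the kind used for concave games [13].

**Theorem 1.** *Let $\kappa\le\kappa_\pi$, $f\in\mathcal F(\sigma,L)$ and $\mu>0$. Then every solution of (3) converges to a zero of $V$. If $\kappa<\kappa_\pi$, the zero is unique and any two solutions satisfy*

$$\|x(t)-x'(t)\|_*\le e^{-p_{\min}(c-\gamma\rho)t}\,\|x(0)-x'(0)\|_* .$$

*Proof.* The condition $\kappa\le\kappa_\pi$ is equivalent to $\gamma\rho\le c$, and likewise with strict inequalities. Write $\Delta x=x-x'$ and $\Delta W=W(x)-W(x')$. Lemma 3 gives $\|\Delta W-c\Delta x\|\le\gamma\rho\|\Delta x\|\le c\|\Delta x\|$. Hence

$$\langle\Delta W,\Delta x\rangle\ge\max\Big\{(c-\gamma\rho)\|\Delta x\|^2,\ \frac{\|\Delta W\|^2}{2c}\Big\}. \tag{5}$$

Along two solutions, $\frac{d}{dt}\frac12\|\Delta x\|_*^2=-\langle\Delta W,\Delta x\rangle$. The first bound in (5) gives the contraction estimate and uniqueness.

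Let $x^*$ minimize $f$. By Lemma 3,

$$\langle W(x),x-x^*\rangle\ge\sigma\|x-x^*\|^2-\gamma\rho\mu\sqrt n\,\|x-x^*\|. \tag{6}$$

Thus $W$ points outward on large spheres, and it has a zero by Brouwer's theorem. By the second bound in (5), the $\|\cdot\|_*$-distance from a solution to any zero is nonincreasing, and $\int_0^\infty\|W(x(t))\|^2dt<\infty$. Some limit point is therefore a zero. The distance to it is monotone, so the solution converges. ∎

The proof of Lemma 3 treats the functions $f_S$ as unrelated, although they all come from one cost. The next lemma shows that nothing is lost by doing so. Auxiliary variables rest at zero and move only when their owner perturbs them, so the cost can detect which agents are active. In large blocks, this detection needs almost no curvature.

**Lemma 4.** *Fix $\mu,K>0$ and $0<\rho_1<\rho<1$. There is $C_0$, depending only on these numbers and $N$, with the following property. For each nonempty $S$, let $h_S\in C^\infty(\mathbb R^{Nm})$ satisfy*

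$$|h_S|\le Km,\qquad\|\nabla h_S\|\le K\sqrt m,\qquad\|\nabla^2h_S\|\le\rho_1 .$$

*Let $d\ge C_0m$ and write $x^i=(y^i,a^i)\in\mathbb R^m\times\mathbb R^d$. Then there is a $C^\infty$ function $f\in\mathcal F(1-\rho,1+\rho)$, even in each $a^i$, such that for every nonempty $S$,*

$$f_S(y,0)=\tfrac12\|y\|^2+\mathbb E\,h_S(y+\mu\Pi_Su)+\mathrm{const}_S. \tag{7}$$

*Moreover, $f(y,0)=\frac12\|y\|^2$ and $f$ is minimized at the origin.*

*Proof.* On $\mathbb R^d$, let $\psi(a)=\|a\|^2/(R^2+\|a\|^2)$. Then $0\le\psi<1$, $\|\nabla\psi\|\le1/R$ and $\|\nabla^2\psi\|\le6/R^2$. Since $\mathbb E\|u\|^{-2}=1/(d-2)$ for $d\ge3$,

$$\theta:=\mathbb E\,\psi(\mu u)\ge1-\frac{R^2}{\mu^2(d-2)}.$$

Put $t_i=\psi(a^i)/\theta$ and define

$$\chi_S(a)=\prod_{i\in S}t_i\prod_{i\notin S}(1-t_i),\qquad f(x)=\tfrac12\|x\|^2+\sum_{S\neq\emptyset}\chi_S(a)\,h_S(y).$$

Suppose the agents in $S$ perturb a point with $a=0$. The $t_i$ are then independent, with mean $1$ for $i\in S$ and value $0$ otherwise. So $\mathbb E\chi_{S'}$ equals $1$ if $S'=S$ and $0$ otherwise. The perturbations of $y$ and $a$ are independent, which proves (7).

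Next, $\sum_S|\chi_S|\le\prod_i(t_i+|1-t_i|)\le(2/\theta-1)^N$. If $\theta\ge\frac12$, the first and second derivatives of $\chi_S$ are $O(1/R)$ and $O(1/R^2)$, with constants depending only on $N$. Therefore

$$\|\nabla^2f-I\|\le(2/\theta-1)^N\rho_1+C_NK\Big(\frac{\sqrt m}{R}+\frac m{R^2}\Big).$$

Choose $R^2/m$ so large that the last term is at most $(\rho-\rho_1)/2$. Then choose $C_0$ so large that $\theta\ge\frac12$ and the first term is at most $(\rho+\rho_1)/2$.

Finally, $\chi_S(0)=0$ and $\nabla\chi_S(0)=0$ for $S\ne\emptyset$. Hence $f(y,0)=\frac12\|y\|^2$ and $\nabla f(0)=0$. ∎

Above the threshold, we can choose Hessians for the $h_S$ that cancel the restoring force in exactly one direction. The choice resembles the construction of worst-case perturbations in robust control [14].

**Lemma 5.** *Let $\rho>1/\gamma$. There are a unit vector $v\in\mathbb R^N$ with no zero coordinate, symmetric $N\times N$ matrices $B_S$ with $\|B_S\|<\rho$, and $\lambda>0$ such that $A=I+\sum_S\pi_SP^{-1}\Pi_SB_S$ satisfies*

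$$Av=0,\qquad\langle A\xi,\xi\rangle\ge\lambda\|\xi\|^2\quad\text{whenever }\langle\xi,P^{-1}v\rangle=0 .$$

*Proof.* Choose $\delta>0$ with $1/\gamma+2\delta<\rho$, and let $\lambda=\delta p_{\min}/2$. Consider the set of vectors $\sum_S\pi_SP^{-1}\Pi_Sw_S$ with all $\|w_S\|<(1+\lambda)/\gamma$. It is open, because the linear map that defines it is onto. By Lemma 1 it contains a vector of norm greater than one, and hence such a vector with no zero coordinate. Scaling down gives a unit vector $v=\sum_S\pi_SP^{-1}\Pi_Sw_S$ in the set, again with no zero coordinate.

Let $H_S$ be $\|w_S\|$ times a symmetric orthogonal matrix, chosen so that $H_Sv=w_S$. Then $T=\sum_S\pi_SP^{-1}\Pi_SH_S$ satisfies $Tv=v$, and $\|T\|\le1+\lambda$ by Lemma 1. Set $B_S=\delta(I-vv^\top)-H_S$. We obtain $\|B_S\|\le1/\gamma+2\delta<\rho$ and

$$A=I-T+\delta(I-vv^\top),\qquad Av=0 .$$

Let $\langle\xi,P^{-1}v\rangle=0$ and $\xi^\perp=\xi-\langle\xi,v\rangle v$. Pythagoras' theorem for $\|\cdot\|_*$ gives $\|\xi^\perp\|_*\ge\|\xi\|_*$, so $\|\xi^\perp\|^2\ge p_{\min}\|\xi\|^2$. Thus $\langle A\xi,\xi\rangle\ge(\delta p_{\min}-\lambda)\|\xi\|^2=\lambda\|\xi\|^2$. ∎

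We now take $m$ copies of this neutral direction and prescribe the motion along them.

**Theorem 2.** *Let $\kappa>\kappa_\pi$. There is $C_1=C_1(\pi,\kappa)$ with the following property. For every $\mu>0$, every compactly supported $C^\infty$ field $F$ on $\mathbb R^m$ and every $\bar n\ge C_1m$, there is a $C^\infty$ cost $f\in\mathcal F(\sigma,L)$ whose mean dynamics contains $F$ at some speed $\eta>0$. Moreover, $f(Ez)-\min f$ is a positive multiple of $\|z\|^2$.*

*Proof.* Multiplying $f$ by a constant only rescales time, so assume $c=1$. Then $1/\gamma<\rho<1$. Take $v,B_S,A,\lambda$ from Lemma 5.

Replacing $(f,\mu)$ by $(s^2f(\cdot/s),s\mu)$ preserves $\mathcal F(\sigma,L)$ and replaces $V$ by $sV(\cdot/s)$. It therefore suffices to treat one value of $\mu$. Fix $\mu$ and $\rho_1$ with

$$e^{\mu^2/2}\max_S\|B_S\|<\rho_1<\rho .$$

We view $y$ as an $N\times m$ matrix with rows $y^i$ and columns $y_l$. Constants in $O(\cdot)$ below do not depend on $m$, $F$ or the small parameter $r$.

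*Step 1: the linear part.* Write $B_S=\sum_k\beta_kq_kq_k^\top$ in an orthonormal eigenbasis, and define

$$h^0_S(y)=-\sum_{l=1}^m\sum_{k=1}^N\beta_k\,e^{\mu^2\|\Pi_Sq_k\|^2/2}\cos\langle q_k,y_l\rangle .$$

This function is $O(m)$, its gradient is $O(\sqrt m)$, and $\|\nabla^2h_S^0\|\le e^{\mu^2/2}\|B_S\|$. Smoothing the rows in $S$ cancels the exponential factors exactly. The gradient of the smoothed function therefore has $l$-th column $\sum_k\beta_kq_k\sin\langle q_k,y_l\rangle$.

By (2) and (7), the functions $h_S^0$ and the term $\frac12\|y\|^2$ together contribute $Ay_l+Q(y_l)$ to column $l$ of $W(y,0)$. Here $Q:\mathbb R^N\to\mathbb R^N$ is a fixed smooth map, and its derivatives of order $j=0,1,2$ are $O(\|y_l\|^{3-j})$.

*Step 2: a correction that survives smoothing.* For smooth $G:\mathbb R^m\to\mathbb R^m$, define

$$[G]=\sup_z\max\Big\{\|G(z)\|_\infty,\ \|DG(z)\|,\ \max_{\|s\|_\infty\le1}\Big\|\sum_ls_l\nabla^2G_l(z)\Big\|\Big\}.$$

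For each agent $i$, Assumption 1 provides a set $S(i)\ni i$ with $\pi_{S(i)}>0$ and an agent $j=j(i)\notin S(i)$. For maps $G^i$ to be chosen below, put

$$k_i(y)=\frac{p_i\,e^{\mu^2/2}}{\pi_{S(i)}}\sum_{l=1}^mG^i_l\Big(\frac{y^j}{v_j}\Big)\sin\Big(y^i_l-\frac{v_i}{v_j}y_l^j\Big),\qquad h_S=h_S^0+\sum_{i:\,S(i)=S}k_i .$$

The value, gradient and Hessian of $k_i$ are $O(m[G^i])$, $O(\sqrt m\,[G^i])$ and $O([G^i])$, respectively.

The function $k_i$ involves only rows $i$ and $j$. Of these, only row $i$ is perturbed when $S(i)$ is active, and only row $i$ is retained by $\Pi_{S(i)}$. The functions $k_i$ therefore contribute to $W(y,0)$ the matrix

$$\Gamma(y)^i_l=G^i_l\Big(\frac{y^j}{v_j}\Big)\cos\Big(y^i_l-\frac{v_i}{v_j}y_l^j\Big).$$

The map $\Gamma$ is $O(\max_i[G^i])$-Lipschitz, and row $i$ of $\Gamma(vz^\top)$ is exactly $G^i(z)$.

*Step 3: prescribing the field.* Let $\zeta$ be a smooth cutoff that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $0<r\le1$, set $\eta=r^2/(1+[F])$ and

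$$G_l^i(z)=-\zeta(z_l/r)\,Q_i(z_lv)-\eta r\,\frac{v_i}{p_i}\,F_l(z/r).$$

The first term depends only on $z_l$, and its derivatives of order $j\le2$ are $O(r^{3-j})$. The second term contributes $O(\eta[F]/r)$ to $[G^i]$. Thus $[G^i]=O(r)$.

Fix $r$, independently of $m$ and $F$, so small that:

- $\|\nabla^2h_S\|\le\rho_1$ for all $S$;
- $Q+\Gamma$ is $\frac\lambda2$-Lipschitz on the convex set $Y=\{y:\|y_l\|<2r\text{ for all }l\}$, where $Q$ acts on each column.

Lemma 4 now gives a cost $f$ whenever $\bar n\ge(C_0+1)m$. The $y$-component of $W(y,0)$ is

$$U(y)=Ay+Q(y)+\Gamma(y),$$

and the $a$-component is zero by Lemma 2. Since $Av=0$,

$$U(vz^\top)=-\eta r\,P^{-1}v\,F(z/r)^\top\qquad\text{for }\|z\|_\infty\le r. \tag{8}$$

Multiplying by $P$ proves (a) with $Ez=(r\,vz^\top,0)$. Also, $f(Ez)-\min f=\frac12r^2\|z\|^2$.

*Step 4: attraction.* Decompose $y=vz^\top+\xi$, where every column of $\xi$ is orthogonal to $P^{-1}v$. Let $\Omega=\{(y,a):y\in Y,\ \|z\|_\infty<r\}$. On $\Omega$, equation (8) gives $\langle U(vz^\top),\xi\rangle=0$. Lemma 5 and the choice of $r$ then give

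$$\langle U(y),\xi\rangle=\langle U(y)-U(vz^\top),\xi\rangle\ge\tfrac\lambda2\|\xi\|^2 .$$

By Lemma 3, $W$ is $(1+\gamma\rho)$-Lipschitz. Hence, on $\Omega$,

$$\frac d{dt}\tfrac12\|\xi\|_*^2=\langle\xi,P^{-1}\dot y\rangle\le-\tfrac\lambda2\|\xi\|^2+(1+\gamma\rho)\|a\|\,\|\xi\| .$$

By Lemma 2, $\|a\|$ decays exponentially. The distance to $E\mathbb R^m$ is comparable to $\|\xi\|+\|a\|$, so Gronwall's inequality proves (b). ∎

For a smooth cost, this behavior is confined to a neighborhood of the minimizer. Indeed, (6) holds for every $\kappa$ and places all limit points within $\gamma\rho\mu\sqrt n/(\sigma\sqrt{p_{\min}})$ of $x^*$. Gaussian smoothing is also a standard tool for nonsmooth convex costs [2], and there no such confinement holds. The next construction detects the active agent with a positively homogeneous function, which works equally well at every scale.

**Theorem 3.** *Let $\pi$ be supported on singletons, and let $F$ be a compactly supported $C^\infty$ field on $\mathbb R^m$. There is a strongly convex cost $f$, with $\bar n=m+1$, whose mean dynamics contains $F$ at speed $1$ for every $\mu>0$. Neither $f$ nor $E$ depends on $\mu$, one may take $\Omega=\mathbb R^n$, and*

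$$f(Ez)-\min f=\|z\|^2\sum_i\frac1{2p_i}.$$

*Proof.* Write $x^i=(y^i,a_i)\in\mathbb R^m\times\mathbb R$, with indices modulo $N$. Let $\bar y$ be the average of the $y^i$, and put $s^i=y^i-y^{i+1}$. Let $\operatorname{cl}(s,a)$ be the point of $[-|a|,|a|]$ nearest to $s$, and let $h(y)=\sqrt{1+\|y\|^2}$.

Choose a smooth, compactly supported $G$ with $G(z)=2z+2F(z)$ on $\mathcal C$. Choose $K,B>0$ so that, everywhere,

$$p_{\min}K\ge\|G\|_\infty,\qquad p_{\min}B\,\nabla^2h\succeq\sum_l\|\nabla^2G_l\|\,I .$$

For a large constant $M$, define

$$f(x)=\sum_i\Big[\frac{\|y^i\|^2}{2p_i}+\frac M2\big(\|y^i-\bar y\|^2+a_i^2\big)+\Phi_i\Big],$$

$$\Phi_i=B|a_i|\,h(y^{i+1})+\sum_{l=1}^m\Big[K|a_i|+K\max(|s_l^i|,|a_i|)-\frac{G_l(y^{i+1})}{p_i}\operatorname{cl}(s^i_l,a_i)\Big].$$

Let $Ez$ be the point with all $y^i=z$ and all $a_i=0$. Each $\Phi_i$ is nonnegative and vanishes at $Ez$. This gives $\min f=0$ and the formula for $f(Ez)$.

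*Convexity.* Checking the cases $s\ge|a|$, $|s|\le|a|$ and $s\le-|a|$ shows that

$$K|a|+K\max(|s|,|a|)-g\operatorname{cl}(s,a)=(K+g)\max(s,|a|)+(K-g)\max(-s,|a|)-gs .$$

Thus $\Phi_i$ is a smooth function plus convex piecewise linear functions with nonnegative smooth coefficients. Along any line, the derivative of $f$ can only jump upward, at finitely many breakpoints.

Between breakpoints, $|a_i|$, $\max(|s_l^i|,|a_i|)$ and $\operatorname{cl}(s^i_l,a_i)$ are affine. Let $(\dot y,\dot a)$ be the direction of the line, and put $q^2=\sum_i(\|\dot y^i-\dot{\bar y}\|^2+\dot a_i^2)$. In the second derivative of $\Phi_i$, the terms with $\nabla^2h$ and $\nabla^2G_l$ have a nonnegative sum, by the choice of $B$ and because $|\operatorname{cl}(s,a)|\le|a|$. The remaining terms are $O(\|\dot y\|q)$, because $\nabla h$ and $DG$ are bounded. So the second derivative of $f$ is at least

$$\|\dot y\|^2+Mq^2-C\|\dot y\|q,$$

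where $C$ does not depend on $M$. For $M\ge(C^2+1)/2$, the cost is $\frac12$-strongly convex.

*The field at $a=0$.* For independent standard Gaussian scalars $u,u'$, let

$$\omega(t)=\mathbb P(t+\mu u>\mu|u'|),\qquad\nu(t)=\mathbb E\operatorname{sgn}(t+\mu u).$$

Both functions are increasing. For every $\mu$, we have $\omega(0)=\frac14$ and $\nu(0)=0$.

When agent $i$ perturbs, $y^{i+1}$ stays fixed and $a_{i-1}$ stays zero, so $\Phi_{i-1}=K\|s^{i-1}\|_1$. The smoothed $s$-derivatives of $\max(|s|,|a_i|)$ and $\operatorname{cl}(s,a_i)$ are $\omega(s)-\omega(-s)$ and $1-\omega(s)-\omega(-s)$, respectively. Hence, at $a=0$,

$$\dot y^i_l=-y^i_l+\tfrac12G_l(y^{i+1})-p_iM(y^i_l-\bar y_l)-\Delta^i_l, \tag{9}$$

where, with $s=s^i_l$,

$$\Delta_l^i=p_iK\big[\omega(s)-\omega(-s)+\nu(y^i_l-y^{i-1}_l)\big]+G_l(y^{i+1})\big[\omega(s)+\omega(-s)-\tfrac12\big].$$

At $Ez$, we have $\Delta^i_l=0$. Then (9) reads $\dot y^i=-z+\frac12G(z)$, which equals $F(z)$ on $\mathcal C$. Together with Lemma 2, this proves (a).

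*Attraction.* Monotonicity of $\omega$ gives $|\omega(s)+\omega(-s)-\frac12|\le|\omega(s)-\omega(-s)|$. Since $p_iK\ge|G_l|$, we have $\Delta^i_l\ge0$ when $i$ maximizes $y^i_l$ over the agents, and $\Delta_l^i\le0$ when $i$ minimizes it.

For $a\ne0$, the right side of (9) changes by at most $C_\mu\|a\|$, uniformly in $y$. For the terms containing $h$, this holds because $\|\nabla h\|\le1$. The other terms of the $\Phi_i$ are uniformly Lipschitz in $a$, so the first formula in (2) gives the bound.

Let $D=\max_{i,j,l}(y_l^i-y^j_l)$. Subtracting (9) at any maximizing triple bounds the upper right derivative of $D$ by

$$-(1+p_{\min}M-C_G)D+2C_\mu\|a\|,$$

where $C_G$ depends only on $G$. Take $M\ge C_G/p_{\min}$, a choice independent of $\mu$. The distance to $E\mathbb R^m$ is comparable to $D+\|a\|$. Lemma 2 and Gronwall's inequality now prove (b) on all of $\mathbb R^n$. ∎

**Remark 2.** The proof of Theorem 1 in [1] sums descent inequalities for the local smoothed functions and cancels consecutive terms. In our notation, this identifies $\mathbb Ef_{S_k}(x_{k+1})$ with $\mathbb Ef_{S_{k+1}}(x_{k+1})$. These generally differ, because $x_{k+1}$ depends on $S_k$. Theorem 2 shows that no other potential can make (3) a strict descent in general. Our results do not contradict the rate stated in [1], which concerns a fixed smooth cost with $\mu\to0$.

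## IV. EXAMPLES

**One agent at a time.** In the model of [1], the sum in (4) is $\sum_i|v_i|$. Thus $\gamma=\sqrt N$ and

$$\kappa_\pi=\frac{\sqrt N+1}{\sqrt N-1}$$

for all activation probabilities. This is about $5.83$ for two agents, $2.62$ for the five agents simulated in [1], and $1.22$ for one hundred agents.

**Partial synchronization.** Suppose every active set has $k<N$ members and every $p_i$ equals $k/N$. Jensen's inequality bounds the sum in (4) by $\sqrt{N/k}$, and a constant vector $v$ attains this value. Hence

$$\kappa_\pi=\frac{\sqrt N+\sqrt k}{\sqrt N-\sqrt k}.$$

Leaving just one agent idle at each step lowers the critical number from infinity to less than $4N$.

**Rare synchronization failures.** Let two agents act together with probability $1-\varepsilon$, and let each act alone with probability $\varepsilon/2$. The sum in (4) is symmetric and concave in $(v_1^2,v_2^2)$, so it is largest at $v_1=v_2$. This gives

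$$\kappa_\pi=\frac{4-(3-\sqrt2)\varepsilon}{(\sqrt2-1)\varepsilon}<\frac{10}{\varepsilon}.$$

**The random iterates.** Fix $\delta>0$. Run (1) with deterministic step sizes such that $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2$ is sufficiently small, depending on $f,\pi,\mu,x_0$ and $\delta$. If $\kappa<\kappa_\pi$, then Theorem 1 and Lemma 7 show that $x_k$ converges with probability at least $1-\delta$.

For the opposite behavior, let $z_0=(\frac12,0)$, let $J$ be the rotation by a right angle, and take

$$F(z)=\big(\tfrac1{16}-\|z-z_0\|^2\big)(z-z_0)+J(z-z_0)\qquad\text{on }(-1,1)^2 .$$

The circle $\mathcal A=\{\|z-z_0\|=\frac14\}$ is an exponentially stable periodic orbit, and $\|z\|$ ranges over $[\frac14,\frac34]$ on it. Take $f$ from Theorem 2, for any $\kappa>\kappa_\pi$, or from Theorem 3. By Lemmas 6 and 7, for $x_0$ in an open set, the limit set of $x_k$ is the whole curve $E\mathcal A$ with probability at least $1-\delta$. The optimality gap then oscillates forever, by a factor of nine.

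For two equally likely agents, Theorem 3 gives one strongly convex cost on $\mathbb R^6$ for which, on this event,

$$\liminf_k\,(f(x_k)-\min f)=\tfrac18,\qquad\limsup_k\,(f(x_k)-\min f)=\tfrac98 ,$$

however small the fixed smoothing parameter is.

**Globally Lipschitz costs.** The assumptions of [1] include a global Lipschitz bound, which rules out strong convexity. The periodic orbit survives this requirement. Take the smooth cost above and form its infimal convolution with $L_0\|\cdot\|$. The result is convex, bounded below, $L$-smooth and $L_0$-Lipschitz, and it equals $f$ wherever $\|\nabla f\|\le L_0$. By (2) and dominated convergence, its field tends to $V$ in $C^1$ on compact sets as $L_0\to\infty$. The orbit $E\mathcal A$ is exponentially stable, so a nearby stable periodic orbit exists for large $L_0$, and Lemma 7 applies to it.

## V. CONCLUSIONS

We determined the largest condition number at which the mean dynamics of asynchronous Gaussian smoothing converges on all smooth strongly convex costs, in all block dimensions. It is given by (4), and beyond it every smooth dynamical system occurs. The three theorems use only the mean (2), so they also apply to two-point estimators with the same perturbations. Variance reduction cannot remove the effect.

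The block dimension needed in Theorem 2 is linear in $m$, but our constant grows as $\kappa$ approaches $\kappa_\pi$. We have not determined the threshold for a prescribed block dimension.

## APPENDIX

The next two lemmas are standard in substance. The second is an instance of the ODE method [15]. We include its proof because the residual in (1) contains a stale function value.

**Lemma 6.** *Suppose (3) contains $F$, and let $\mathcal A\subset\mathcal C$ be a compact asymptotically stable set of $F$. Then $E\mathcal A$ is asymptotically stable for (3).*

*Proof.* Let $Ez$ be the orthogonal projection of $x$ onto $E\mathbb R^m$. Near $E\mathcal A$, property (a) and local Lipschitz continuity of $V$ give

$$\dot z=\eta F(z)+O\big(\operatorname{dist}(x,E\mathbb R^m)\big).$$

By the converse Lyapunov theorem [16], there is a smooth $\Psi\ge0$ near $\mathcal A$ that vanishes exactly on $\mathcal A$, has compact small sublevel sets, and satisfies $\langle\nabla\Psi,F\rangle<0$ off $\mathcal A$.

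Fix a small $s>0$. If $x(0)$ is close enough to $E\mathcal A$, then (b) keeps the error term too small for $z$ to cross $\{\Psi=s\}$, and $x$ stays in $\Omega$. The error then tends to zero, which forces $\Psi(z)\to0$. ∎

**Lemma 7.** *Let $\mathcal A$ be a compact asymptotically stable set of (3), let $x_0$ lie in its basin, and let $\delta>0$. There is $\bar\alpha>0$ with the following property. Suppose the step sizes are deterministic and positive, with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2\le\bar\alpha$. Then, with probability at least $1-\delta$, the iterates (1) are bounded and their limit set is a forward invariant subset of $\mathcal A$. If $\mathcal A$ is a periodic orbit, this limit set is all of $\mathcal A$.*

*Proof.* Let $\phi_t$ be the flow of (3), and put $t_k=\sum_{j<k}\alpha_j$. Let $\mathcal K$ consist of $x_0$ and a closed $\varepsilon$-neighborhood of $\mathcal A$ inside the basin, with $\varepsilon<1$. Attraction is uniform on $\mathcal K$, so there is $T>0$ such that $\phi_t(\mathcal K)$ lies within $\varepsilon/2$ of $\mathcal A$ for all $t\ge T$. Choose $R$ so that solutions from $\mathcal K$ have norm at most $R-1$. Let $\tau$ be the first $k$ with $\|x_k\|>R$.

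Write $x_{k+1}=x_k-\alpha_k(V(x_k)+\xi_k)$, where $\xi_k$ has conditional mean zero. For $k<\tau$, we have $|\varphi_k|\le C(1+\|u_k\|^2)$. Each $b^i_k$ is either $f(x_0)$ or an earlier $\varphi_j$. Its index $j$ depends only on the active sets, so $u_j$ is still standard Gaussian. It follows that $\mathbb E[\|\xi_k\|^2\mathbf 1_{k<\tau}]\le C'$, uniformly in $k$ and in the step sizes.

The martingale $Z_k=\sum_{j<\min(k,\tau)}\alpha_j\xi_j$ therefore converges almost surely, and Doob's inequality gives $\mathbb E\sup_k\|Z_k\|^2\le4C'\bar\alpha$. For $k<\tau$, $k\le k'\le\tau$ and $t_{k'}-t_k\le H$, the discrete Gronwall inequality gives

$$\|x_{k'}-\phi_{t_{k'}-t_k}(x_k)\|\le C_H\sup_{j\ge k}\big(\|Z_j-Z_k\|+\alpha_j\big). \tag{10}$$

Take $H=T+1$. If $\bar\alpha\le1$ is small enough, then with probability at least $1-\delta$ the right side is below $\varepsilon/2$ for all $k$. On this event, the iterates following any $x_k\in\mathcal K$ return to $\mathcal K$ after a time in $[T,T+1]$, without leaving the ball of radius $R$. By induction, $\tau=\infty$.

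For every fixed $H$, the right side of (10) tends to zero as $k\to\infty$. This shows that the limit set is forward invariant. For any $T'$, each late iterate follows a visit to $\mathcal K$ by a time in $[T',T'+T+1]$. Letting $T'\to\infty$ and using uniform attraction shows that the limit set lies in $\mathcal A$. Finally, a nonempty forward invariant subset of a periodic orbit is the whole orbit. ∎

## REFERENCES

[1] Y. Shen, Y. Zhang, S. Nivison, Z. I. Bell and M. M. Zavlanos, "Asynchronous zeroth-order distributed optimization with residual feedback," arXiv:2109.13866, 2021.

[2] Y. Nesterov and V. Spokoiny, "Random gradient-free minimization of convex functions," *Found. Comput. Math.*, 2017.

[3] Y. Zhang, Y. Zhou, K. Ji and M. M. Zavlanos, "A new one-point residual-feedback oracle for black-box learning and control," *Automatica*, 2022.

[4] X. Lian, H. Zhang, C.-J. Hsieh, Y. Huang and J. Liu, "A comprehensive linear speedup analysis for asynchronous stochastic parallel optimization from zeroth-order to first-order," arXiv:1606.00498, 2016.

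[5] H. Cai, Y. Lou, D. McKenzie and W. Yin, "A zeroth-order block coordinate descent algorithm for huge-scale black-box optimization," arXiv:2102.10707, 2021.

[6] G. Jing, H. Bai, J. George, A. Chakrabortty and P. K. Sharma, "Asynchronous distributed reinforcement learning for LQR control via zeroth-order block coordinate descent," arXiv:2107.12416, 2021.

[7] O. Bilenne, P. Mertikopoulos and E. V. Belmega, "Fast optimization with zeroth-order feedback in distributed, multi-user MIMO systems," arXiv:2006.05445, 2020.

[8] C. Liang, X. Sun, Q. Wang and D. Rakita, "Turning stale gradients into stable gradients: Coherent coordinate descent with implicit landscape smoothing for lightweight zeroth-order optimization," arXiv:2605.14373, 2026.

[9] M. J. D. Powell, "On search directions for minimization algorithms," *Math. Program.*, 1973.

[10] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," *Math. Program.*, 2022.

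[11] S. Smale, "On the differential equations of species in competition," *J. Math. Biol.*, 1976.

[12] G. P. Andrade, R. Frongillo and G. Piliouras, "Learning in matrix games can be arbitrarily complex," *COLT*, 2021.

[13] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave N-person games," *Econometrica*, 1965.

[14] J. Doyle, "Analysis of feedback systems with structured uncertainties," *IEE Proc. D*, 1982.

[15] M. Benaïm, "Dynamics of stochastic approximation algorithms," *Séminaire de Probabilités XXXIII*, 1999.

[16] F. W. Wilson, "Smoothing derivatives of functions and applications," *Trans. Amer. Math. Soc.*, 1969.
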